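\documentclass[12pt,a4paper,oneside]{amsart}
\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{geometry}
\usepackage[hidelinks]{hyperref}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\newtheorem{example}[thm]{Example}
\theoremstyle{remark}
\newtheorem{rem}[thm]{Remark}

\newcommand{\cP}{\mathcal{P}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\und}{\mathsf{u}}
\newcommand{\res}[1]{{\downarrow}_{#1}}
\newcommand{\bp}{\boldsymbol{p}}

\begin{document}

\title[Why Stable and Preferred Semantics Agree]{Why Stable and Preferred
Semantics Agree: A Direct Proof of the Path-Based Criterion}
\author{Claude}
\date{Autonomous unpublished manuscript}
\keywords{abstract argumentation, stable semantics, preferred semantics,
coherence, well-foundedness}

\begin{abstract}
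The Fundamental Theorem of Zhang and Liu states that stable and preferred
semantics agree in an argumentation framework without self-defeating
arguments, provided that a set of paths satisfies certain extendability and
minimality conditions on the arguments left undecided by admissible sets. We
prove this theorem in full, for frameworks of any cardinality, by a short
argument from the definitions. Instead of building an admissible set in a
subframework and lifting it, we examine one attack that a conflict-free
enlargement of a preferred extension leaves unanswered.

The argument treats one preferred extension at a time. It thereby yields their
well-foundedness criteria for even paths, odd paths and two sequences of path
sets all together, in global and local form, with no reduction principle.
These criteria also assume that no undecided argument is self-defeating. For
the second sequence, we weaken the assumption that each argument has finitely
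many attackers to the well-foundedness of proper inclusion among attacker sets.
\end{abstract}

\maketitle

\section{Introduction}

In Dung's abstract argumentation \cite{dung}, a set of arguments is evaluated
solely by the attacks it makes and receives. A preferred extension is a maximal
conflict-free set that answers every attack on it, while a stable extension is
a conflict-free set that attacks everything outside it. The second requirement
is the stronger one, and the agreement problem asks for which frameworks the
two are equivalent.

There are two reasons to look for sufficient conditions. Agreement is
$\Pi_2^p$-complete to decide for finite frameworks \cite{dunne}, so an
efficient exact test is unlikely. Agreement also ensures that a stable
extension exists, since a preferred one always does. The classical condition is
Dung's limited controversiality \cite[Theorem~33]{dung}. For finite frameworks
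without self-attacks, it also suffices that the attack relation be symmetric
\cite{coste}, or symmetric within each strongly connected component
\cite{baroni}.

Graph theory has a parallel development. After all edges are reversed, stable
extensions become kernels and admissible sets become the semikernels of
Neumann-Lara \cite{neumann}. A finite digraph has a kernel if it has no odd
cycle \cite{richardson}, or more generally if each odd cycle has at least two
symmetric edges \cite{duchet}. For recent progress on infinite digraphs, see
\cite{dyrkolbotn}.

Zhang and Liu \cite{ZL} derive the agreement conditions above from a single
criterion, their Fundamental Theorem, which has a set of paths $\cP$ as a
parameter. Their proof, the only earlier one known to us, passes to the
subframework of undecided arguments and establishes admissibility three times:
for a singleton in the subframework, for a set of origins of paths in the
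subframework, and for the union of such a set with the given extension
\cite[Lemmas 7, 8 and 15]{ZL}. Each verification considers an arbitrary
attacker, and the last two distinguish cases according to how it is answered.

We let the maximality of the extension choose the attacker. If $E$ is preferred,
any larger conflict-free set has an attacker that it does not answer. Such an
attacker is necessarily undecided, and its attack is necessarily one-way. These
are the attacks to which the hypothesis on $\cP$ applies, so no other kind has
to be considered. The resulting proof takes three short paragraphs. It verifies
the admissibility of no set, and it uses no subframework, characteristic
function or auxiliary lemma.

What we prove is a statement about a single preferred extension whose undecided
arguments are not self-defeating, and this also shortens the applications.
Choosing one strict attacker for each undecided argument handles both sequences
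of path sets in \cite{ZL}, and passing from global to local agreement needs only
an inclusion of sets. Thus Theorems 16, 18, 22, 36, 57 and 58 of \cite{ZL},
which there rest on ten auxiliary results, all follow from
Theorems~\ref{thm:one} and~\ref{thm:seq} below. For the second sequence we need
only that proper inclusion among attacker sets be well-founded, whereas
\cite{ZL} assumes that these sets are finite.

Our contribution is a simplification, and its ingredients have earlier sources.
The two sets that we add to $E$ are those of Zhang and Liu, and the set of
origins goes back to the set of defenders in Dung's proof
\cite[Lemma~34]{dung}. Unanswered attackers are Dung's \emph{threats}. The
statement $(*)$ established at the start of our proof is a form of the known
fact that the subframework left undecided by a preferred extension has no
nonempty admissible set; see \cite{neumann,baumann} and
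\cite[Corollary~5]{thimm}.

Section~\ref{sec:af} fixes terminology, and Section~\ref{sec:main} proves the
Fundamental Theorem. Section~\ref{sec:seq} treats the two sequences of path
sets. Section~\ref{sec:local} deduces the local and global agreement criteria,
and Section~\ref{sec:end} closes with a summary.

\section{Abstract Argumentation Frameworks}
\label{sec:af}

We follow the terminology of \cite{dung,ZL} and assume the axiom of choice.

\begin{defn}
An \emph{argumentation framework} $AF=\langle A,R\rangle$ consists of a set $A$
of arguments, of any cardinality, and a relation $R\subseteq A\times A$. We read
$Rab$ as ``$a$ attacks $b$''. The attack is \emph{strict}, written $\vec{R}ab$,
if $Rba$ fails. An argument that attacks itself is \emph{self-defeating}.
\end{defn}

Throughout, $AF=\langle A,R\rangle$ denotes an arbitrary framework. A set
attacks, or is attacked by, an argument when one of its members does so, or is.
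We write $a^-$ for the set of attackers of $a$ and $S^+$ for the set of
arguments attacked by $S$. The members of
\[
  \und(S)=A\setminus(S\cup S^+)
\]
are \emph{undecided} with respect to $S$. The framework is \emph{finitary} if
every $a^-$ is finite.

A \emph{path} of length $n\geq0$ is a sequence $\langle a_0,\dots,a_n\rangle$,
repetitions allowed, in which each term attacks the next. Its \emph{origin} is
$a_0$, and it is \emph{strict} if all these attacks are. Concatenation is
written $\circ$. For a relation $<$, a member $x$ of a set $B$ is
\emph{$<$-minimal} in $B$ if no $y\in B$ satisfies $y<x$. The relation is
\emph{well-founded} if every nonempty set has a minimal element, that is, if it
has no infinite descending chain.

\begin{defn}
A set $S\subseteq A$ is \emph{conflict-free} if $S\cap S^+=\emptyset$. A
\emph{threat} to $S$ is an argument that attacks $S$ and is not attacked by $S$.
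A conflict-free set $S$ is
\begin{itemize}
\item \emph{admissible} if there is no threat to it;
\item a \emph{preferred extension} if it is inclusion-maximal among admissible
      sets;
\item a \emph{stable extension} if $\und(S)=\emptyset$.
\end{itemize}
\end{defn}

Stable extensions are preferred \cite{dung}, so the two semantics agree exactly
when $\und(E)=\emptyset$ for every preferred $E$. By Zorn's lemma, every
admissible set is included in a preferred extension \cite[Theorem~11]{dung}. We
use this last fact only to assert that stable extensions exist.

\section{The Agreement Theorem}
\label{sec:main}

The criterion involves two notions from \cite[Section~3]{ZL}. For a set of paths
$\cP$ and a set $B\subseteq A$, let $\cP\res{B}$ consist of the paths in $\cP$
that lie entirely in $B$.

\begin{defn}
We write $a\prec^{\cP}_B x$ if, for some $c$ with $Rac$, the set $\cP\res{B}$
contains both a path from $a$ to $x$ and a path from $c$ to $x$. The subscript
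is dropped when $B=A$.
\end{defn}

Enlarging $\cP$ or $B$ can only enlarge this relation.

\begin{defn}
The set $\cP$ is \emph{strictly backward $2$-extendable with respect to $B$} if
the following holds. Whenever $\bp\in\cP\res{B}$ has origin $a$, and $b\in B$ is
a strict attacker of $a$ that itself has a strict attacker in $B$, there is a
$c$ with $\langle c,b\rangle\circ\bp\in\cP\res{B}$. It is \emph{admissibly
backward $2$-extendable} if this holds for $B=\und(S)$ whenever $S$ is
admissible.
\end{defn}

We first state the result for one extension.

\begin{thm}
\label{thm:one}
Let $E$ be a preferred extension of $AF$, and suppose that no argument in
$U=\und(E)$ is self-defeating. Then:
\begin{enumerate}
\item every argument in $U$ has a strict attacker in $U$;
\item if $\cP$ is strictly backward $2$-extendable with respect to $U$, then no
      path in $\cP\res{U}$ ends at a $\prec^{\cP}_U$-minimal element of $U$.
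\end{enumerate}
\end{thm}

\begin{proof}
The set $E$ does not attack $U$, so, being admissible, it is not attacked from
$U$. Hence, for any nonempty conflict-free $T\subseteq U$, the set $E\cup T$ is
conflict-free, and by the maximality of $E$ there is a threat $b$ to it. Now
$b\notin E$ by conflict-freeness, and $b\notin E^+$ because $b$ is a threat. So
$b$ lies in $U$, and what it attacks is $T$. Thus
\begin{equation}
  \text{$U$ contains a threat to each of its nonempty conflict-free subsets.}
  \tag{$*$}
\end{equation}

A threat to $\{x\}$ is a strict attacker of $x$, so $(*)$ gives (1).

For (2), suppose that a path in $\cP\res{U}$ ends at a $\prec^{\cP}_U$-minimal
element $x$, and let $T$ be the set of origins of the paths in $\cP\res{U}$ that
end at $x$. An attack $Rac$ within $T$ would mean $a\prec^{\cP}_Ux$, so $T$ is
conflict-free. By $(*)$, some $b\in U$ attacks some $a\in T$ and is not attacked
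by $T$; in particular, $\vec{R}ba$. By (1) and extendability, a path from $a$ to
$x$ in $\cP\res{U}$ extends to a path $\langle c,b,a,\dots,x\rangle$ in
$\cP\res{U}$. Then $c\in T$ attacks $b$, a contradiction.
\end{proof}

The two conclusions deny the two alternatives in the criterion of Zhang and Liu.

\begin{thm}[Fundamental Theorem {\cite[Theorem~16]{ZL}}]
\label{thm:fund}
Let $AF$ have no self-defeating argument, and let $\cP$ be admissibly backward
$2$-extendable. Assume that each admissible set $S$ with $\und(S)\neq\emptyset$
satisfies at least one of the following:
\begin{enumerate}
\item some argument is $\vec{R}$-minimal in $\und(S)$;
\item some path in $\cP\res{\und(S)}$ ends at an argument that is
      $\prec^{\cP}_{\und(S)}$-minimal in $\und(S)$.
\end{enumerate}
Then all preferred extensions of $AF$ are stable.
\end{thm}

\begin{proof}
For a preferred $S$, Theorem~\ref{thm:one} excludes both alternatives, so
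$\und(S)=\emptyset$.
\end{proof}

We have kept the set of origins from \cite{ZL}. It can be the only set by which
an admissible set can be enlarged.

\begin{example}
Take the cycle $\langle a,b,c,d,a\rangle$ with the additional attack $Rbd$, and
let $\cP$ consist of the even paths that run along this cycle and end at $a$.
The only admissible sets are $\emptyset$ and $\{a,c\}$. The hypotheses of
Theorem~\ref{thm:fund} hold, with $a$ as the minimal element for $S=\emptyset$,
and $\{a,c\}$ is exactly the set of origins.
\end{example}

\section{The Two Sequences of Path Sets}
\label{sec:seq}

The concrete criteria of \cite{ZL} come from the following path sets. Write
$y\sqsubset z$ for $y^-\subsetneq z^-$. In a finitary framework $\sqsubset$ is
well-founded, since the number of attackers decreases along a descending chain.

\begin{defn}
Let $n\in\mathbb{N}$. The set $\cP_n$ consists of the strict paths with length
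in $\{n,n+2,n+4,\dots\}$. The set $\cS_n$ is generated by two rules:
\begin{enumerate}
\item a strict path $\langle a_0,\dots,a_n\rangle$ is in $\cS_n$ if $a_i$ is
      $\sqsubset$-minimal in $a_{i+1}^-$ for all $i<n$;
\item if $\bp\in\cS_n$ has origin $a$, if $\vec{R}ba$ and $\vec{R}cb$, and if
      $c$ is $\sqsubset$-minimal in $b^-$, then
      $\langle c,b\rangle\circ\bp\in\cS_n$.
\end{enumerate}
\end{defn}

To apply Theorem~\ref{thm:one}, we must start a path and be able to extend it.
Both are achieved by fixing one reply to each undecided argument, as a strategy
does in an argument game. The observation that a reply may be exchanged for one
with fewer attackers is due to Zhang and Liu \cite[Lemmas 32 and 33]{ZL}.

\begin{thm}
\label{thm:seq}
Let $E$ be a preferred extension of $AF$, suppose that no argument in
$U=\und(E)$ is self-defeating, and let $n\in\mathbb{N}$. Let $\cP=\cP_n$, or let
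$\cP=\cS_n$ and assume that $\sqsubset$ is well-founded. Then every $x\in U$
satisfies $a\prec^{\cP}_Ux$ for some $a\in U$.
\end{thm}

\begin{proof}
For $b\in U$, let $D(b)$ be the set of strict attackers of $b$ in $U$. It is
nonempty by Theorem~\ref{thm:one}(1), so we may choose $f(b)\in D(b)$. When
$\cP=\cS_n$, choose $f(b)$ to be $\sqsubset$-minimal in $D(b)$. As no attacker
of $b$ lies in $E$, we have
\[
  D(b)=b^-\setminus(E\cup\{b\})^+.
\]
This set is closed downward under $\sqsubset$ within $b^-$, so $f(b)$ is then
$\sqsubset$-minimal in all of $b^-$.

In either case, $\cP\res{U}$ contains $\langle f^n(x),\dots,f(x),x\rangle$ for
every $x\in U$. It also contains $\langle f(b),b\rangle\circ\bp$ whenever it
contains a path $\bp$ with origin $a$ and $b\in D(a)$. So a path in $\cP\res{U}$
ends at every $x\in U$, and $\cP$ is strictly backward $2$-extendable with
respect to $U$. Now apply Theorem~\ref{thm:one}(2).
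\end{proof}

The assumption on $\sqsubset$ cannot simply be omitted, as the graph of Yablo's
paradox \cite{yablo} shows.

\begin{example}
Let $A=\mathbb{N}$, and let $m$ attack $k$ exactly when $m>k$. The only
admissible set is $\emptyset$, so it is preferred and leaves everything
undecided. Since $m+1\sqsubset m$ for all $m$, no set $k^-$ has a
$\sqsubset$-minimal element. Hence no $\cS_n$ contains a path of positive
length, and every $\prec^{\cS_n}$ is empty.
\end{example}

For completeness we also prove the Collapse Theorem. The idea is that of
\cite{ZL}, with its cases merged into one.

\begin{thm}[Collapse Theorem {\cite[Theorem~28]{ZL}}]
Let $W(n)$ be the statement that $\prec^{\cP_n}$ is well-founded. Then $W(n)$ is
equivalent to $W(1)$ for odd $n$, and to $W(2)$ for even $n\geq2$. Moreover,
$W(0)$ implies $W(2)$, and $W(2)$ implies $W(1)$.
\end{thm}

\begin{proof}
If $a\prec^{\cP_i}b\prec^{\cP_j}x$, continuing both witnessing paths to $b$ along
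a path in $\cP_j$ from $b$ to $x$ gives $a\prec^{\cP_{i+j}}x$. So, for $k\geq1$,
taking every $k$th term of an infinite descending $\prec^{\cP_m}$-chain gives an
infinite descending $\prec^{\cP_{km}}$-chain. Therefore $W(n)$ implies $W(m)$
whenever $km\in\{n,n+2,\dots\}$ for some $k\geq1$. All the assertions are
instances of this: take $k=1$ when $m\geq n$ and the parities agree, $k=n$ when
$m=1\leq n$, and $k=n/2$ when $m=2$ and $n\geq2$ is even.
\end{proof}

\section{Local and Global Semantic Agreement}
\label{sec:local}

Since Theorem~\ref{thm:seq} concerns a single extension, we can prove the local
criteria directly and obtain the global ones as a special case. The next theorem
contains \cite[Theorems 57 and 58]{ZL}.

\begin{thm}
\label{thm:local}
Let $S$ be an admissible set that attacks all self-defeating arguments, let
$n\in\mathbb{N}$, and let $\cP$ be a set of paths. Assume either that
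$\cP\supseteq\cP_n$, or that $\cP\supseteq\cS_n$ and $\sqsubset$ is
well-founded. If $\prec^{\cP}_{\und(S)}$ is well-founded, then every preferred
extension including $S$ is stable. In particular, some stable extension includes
$S$.
\end{thm}

\begin{proof}
Let $E\supseteq S$ be preferred. Then $\und(E)\subseteq\und(S)$, so no argument
in $\und(E)$ is self-defeating. By Theorem~\ref{thm:seq}, $\und(E)$ has no
$\prec^{\cP}_{\und(S)}$-minimal element. Hence it is empty.
\end{proof}

\begin{rem}
As in the notation of \cite{ZL}, the set $\cS_n$ above is formed in $AF$ and then
restricted to $B=\und(S)$. One could instead form it in the subframework on $B$,
where $\sqsubset$ compares the sets $z^-\cap B$. If that order is well-founded,
the conclusion still holds. Indeed, $E\subseteq S\cup B$ and $S$ does not attack
$B$, so for $b\in\und(E)$ and $z\in B$, every attacker of $z$ in $E\cup\{b\}$
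lies in $B$. Hence $D(b)$ is closed downward within $b^-\cap B$ for the new
order, and the proof of Theorem~\ref{thm:seq} applies unchanged.
\end{rem}

The global criteria \cite[Theorems 18, 22 and 36]{ZL} follow together. For the
set of all even paths, the corollary is Dung's theorem on limited controversial
frameworks.

\begin{cor}
Let $AF$ have no self-defeating argument. Let $\cP$ be the set of all even paths,
the set of all odd paths, some $\cP_n$, or, if $\sqsubset$ is well-founded, some
$\cS_n$. If $\prec^{\cP}$ is well-founded, then stable and preferred semantics
agree in $AF$, and $AF$ has a stable extension.
\end{cor}

\begin{proof}
Take $S=\emptyset$ in Theorem~\ref{thm:local}. The even paths include the set
$\cP_0$ of strict even paths, and the odd paths include the set $\cP_1$ of strict
odd paths.
\end{proof}

\section{Conclusion}
\label{sec:end}

The Fundamental Theorem comes down to applying the maximality of a preferred
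extension to a singleton and to a set of origins. In this form the argument says
something even when the two semantics disagree. In a framework without
self-defeating arguments, Theorem~\ref{thm:seq} shows that every argument left
undecided by a preferred extension starts an infinite descending
$\prec^{\cP_n}$-chain for each $n$. The same holds for $\cS_n$ when $\sqsubset$
is well-founded.

We have not revisited the reformulations for finite frameworks in
\cite[Section~5]{ZL}, or the examples there that separate the conditions. It
would be interesting to know which other rules for choosing the reply $f$ lead to
agreement criteria that can be read off the attack graph.

\end{document}
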